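# Exponentially Small Perturbations Can Stall Every Cyclic Jacobi Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that, for large $n$ and every cyclic ordering, suitably chosen perturbations of norm $2^{-cn}$ per rotation keep the Jacobi method (without thresholds) away from diagonal form forever. Here $c>0$ is an absolute constant, and the starting matrix is $n\times n$, positive definite and of condition number 3. In exact arithmetic, every cyclic ordering has a matrix on which one cycle removes only an exponentially small fraction of the off-diagonal sum of squares. The ordering by rows shows that both exponents have the right order in $n$.

## 1. INTRODUCTION

Most global convergence proofs for the cyclic Jacobi method show that each cycle makes a definite amount of progress. Forsythe and Henrici [5] treated the orderings by rows and by columns. Nazareth [11] treated a recursively defined class. He proved that if some off-diagonal element has modulus at least $\varepsilon$, then some element rotated in the next cycle has modulus at least $M(n)\varepsilon$. Further classes are due to Shroff and Schreiber [12] and to Hari and Begović Kovač [7]. The progress guaranteed by these results is minute. For the ordering by rows, the estimate of Henrici and Zimmermann [9] has an exponent quadratic in $n$.

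Particular orderings are known to behave badly. Hansen [6] found orderings for which one cycle may achieve arbitrarily little; see also [1]. Brodlie and Powell [2] reported a computation in which a cyclic method failed because of rounding errors. They concluded that a restriction on the angles, of the kind introduced by Henrici [8], may be needed in practice. These examples leave room for a well-designed ordering, perhaps a recursive one, with a polynomial rate and a polynomial sensitivity to errors.

We prove the following, for the usual rotations and without thresholds.

1. **One exact cycle** (Theorem 1). For every cyclic ordering, a constant $M(n)$ as above cannot exceed $2^{-(n-2)/12}$.
2. **Any number of perturbed cycles** (Theorem 2, the main result). For large $n$ and every cyclic ordering, perturbations of norm $2^{-cn}$ per step can stall the method permanently. Changing the ordering from cycle to cycle according to a fixed plan does not help. Nor does a fixed bound on the angles, or a quasi-cyclic ordering longer by a fixed factor; these only alter $c$.
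3. **Sharpness** (Theorem 3). The ordering by rows makes relative progress $2^{-O(n)}$ per cycle and tolerates perturbations of norm $2^{-O(n)}$.

Thus, for the best cyclic ordering, both the guaranteed progress per cycle and the tolerable perturbation are $2^{-\Theta(n)}$. The classical method, which rotates the largest element, tolerates perturbations of order $n^{-2}$.

The perturbations in Theorem 2 have the form allowed by backward error analysis [3, 13]. They are chosen with knowledge of the whole sequence of pairs, and our $c$ is very small. The theorem therefore concerns the asymptotic worst case and does not predict the effect of actual rounding errors.

Section 2 fixes the notation and Sec. 3 treats one exact cycle. The main theorem is proved in Sec. 4, and Sec. 5 treats the ordering by rows.

## 2. THE JACOBI METHOD WITH PERTURBATIONS

All matrices are real and $n\times n$, with $n\ge3$. Let $N=n(n-1)/2$, and let $e_1,\dots,e_n$ be the coordinate vectors. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For symmetric $A$ and for $p\ne q$, put

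$$S(A)=\sum_{i<j}a_{ij}^2,\qquad \sigma(A)=S(A)^{1/2},\qquad F_{pq}=e_pe_q^T+e_qe_p^T .$$

The rotation through $\phi$ for the pair $(i,j)$, $i<j$, agrees with the identity except that $u_{ii}=u_{jj}=\cos\phi$ and $u_{ij}=-u_{ji}=\sin\phi$. It is the *Jacobi rotation* of $A$ if

$$\tan2\phi=\frac{2a_{ij}}{a_{ii}-a_{jj}},\qquad |\phi|\le\frac\pi4, \tag{1}$$

with $\phi=(\pi/4)\operatorname{sgn}a_{ij}$ when $a_{ii}=a_{jj}$. In particular $a_{ij}=0$ gives $\phi=0$. We call $a_{ij}$ the *rotated element*. Elsewhere pairs are regarded as unordered.

Let $\pi_0,\pi_1,\dots$ be a sequence of pairs. A *$\delta$-perturbed run* is a sequence of symmetric matrices satisfying

$$A_{k+1}=U_k(A_k+E_k)U_k^T,\qquad E_k=E_k^T,\quad \|E_k\|\le\delta, \tag{2}$$

where $U_k$ is the Jacobi rotation of $A_k+E_k$ for the pair $\pi_k$. The exact method is the case $\delta=0$.

We use two standard facts.

**Fact 1.** A Jacobi rotation annihilates the rotated element and decreases $S$ by its square.

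**Fact 2** (the Kruskal–Katona theorem in Lovász's form [10, Problem 13.31]). If a family of four-element sets has $\binom y4$ members, where $y\ge4$ is real, then its members contain at least $\binom y3$ distinct three-element sets.

**Terminology.**

1. A *round* is a set of consecutive steps in which every pair occurs at least once.
2. A sequence of pairs has *span* $K$, where $K\ge1$, if it can be cut into rounds of at most $KN$ steps each. It need not be periodic.
3. A *cyclic ordering* lists every pair once and is then repeated. It has span 1.
4. *Time* $k$ is the moment just before step $k$.

## 3. ONE CYCLE IN EXACT ARITHMETIC

Every ordering has a pair $(i,j)$ whose contents can be drained, just before its turn, into many pairs that have already had theirs. We construct a matrix for which the rule (1) does exactly this.

**Theorem 1.** *For every cyclic ordering there is a symmetric matrix $A_0$, with an off-diagonal element equal to 1, such that in the first cycle of the exact method every rotated element has modulus at most $2^{-(n-2)/12}$, and*

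$$S(A_N)\ge\bigl(1-2^{-(n-8)/6}\bigr)S(A_0).$$

**Proof.** 1. The three pairs within a triple of indices, in their order of occurrence, can be written uniquely as

$$(j,r),\quad (i,r),\quad (i,j). \tag{3}$$

There are $\binom n3$ triples and $n(n-1)$ choices of $i$ and $j$. So for some $i$ and $j$ the order (3) holds for $m\ge(n-2)/6$ indices $r$. Call them $r_1,\dots,r_m$, in the order in which the pairs $(i,r_s)$ occur.

2. Put $w_0=e_i$ and

$$w_s=\frac{w_{s-1}+e_{r_s}}{\sqrt2},\qquad z_s=\frac{e_{r_s}-w_{s-1}}{\sqrt2}.$$

We intend step $(i,r_s)$ to replace the rows $w_{s-1},e_{r_s}$ of the accumulated transformation by $w_s,z_s$. All other steps except $(i,j)$ are to have angle zero. For $t<s$, let $v_{ts}\in\{e_{r_t},z_t\}$ and $v_{st}\in\{e_{r_s},z_s\}$ be the rows $r_t$ and $r_s$ that this plan gives at step $(r_t,r_s)$.

Let $V_s$ be the span of $e_i,e_{r_1},\dots,e_{r_s}$. Let $\eta_s=\pm2^{-m/2}/\sqrt m$, with the plus sign when $i<r_s$. We construct a symmetric bilinear form $B$ on $V_m$ such that, for every $s$,

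$$B(w_{s-1},e_{r_s})=\eta_s,\qquad B(e_{r_s},e_{r_s})=B(w_{s-1},w_{s-1}),\qquad B(v_{ts},v_{st})=0\quad(t<s). \tag{4}$$

Start with $B(e_i,e_i)=0$, and suppose $B$ is defined on $V_{s-1}$. Modulo $V_{s-1}$, each $v_{st}$ is a non-zero multiple of $e_{r_s}$. Hence the first and third conditions prescribe the functional $B(\cdot,e_{r_s})$ on the $s$ vectors

$$v_{1s},\dots,v_{s-1,s},\ w_{s-1}.$$

These form a basis of $V_{s-1}$. Indeed, $w_t$ and $v_{ts}$ span the same plane as $w_{t-1}$ and $e_{r_t}$, and we may apply this for $t=s-1,\dots,1$ in turn. So the functional exists, and the second condition completes the definition on $V_s$.

3. Regard $B$ as a matrix, zero outside the rows and columns $i,r_1,\dots,r_m$, and put $A_0=B+F_{ij}$. By induction on the steps, the method follows the plan:

- A pair with an index outside $\{i,j,r_1,\dots,r_m\}$ has rotated element zero, since the corresponding row stays zero.
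- The pair $(j,r_s)$ precedes $(i,r_s)$ and $(i,j)$, so its rotated element is $e_j^TA_0e_{r_s}=0$.
- The pair $(r_t,r_s)$ has rotated element zero by (4).
- At the pair $(i,r_s)$ the diagonal elements are equal and the rotated element is $\eta_s$. Thus (1) gives the intended rotation.

Finally, $(i,j)$ comes after all the pairs $(i,r_s)$ and $(j,r_s)$, and its rotated element is $w_m^TA_0e_j=2^{-m/2}$. By Fact 1 the cycle decreases $S$ by $2^{1-m}$. Since $S(A_0)\ge1$, both assertions follow. $\square$

## 4. PROOF OF STALLING

### 4.1. Summary

A bad cycle need not be followed by another. For $n=4$, for instance, the exact method converges under Hansen's orderings [1]. To continue forever we need a different argument.

Suppose first that rotations through $\pi/2$ were allowed. Under the ordering $(1,2),(1,3),(2,3)$ they carry an element from position $(1,3)$ to $(2,3)$, then to $(1,2)$, and back to $(1,3)$. It is never the rotated element. This mechanism goes back to Forsythe and Henrici [5], and it is the reason for bounding the angles.

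We imitate such an interchange by many small rotations. Lemmas 2 and 3 show that every sufficiently dense set of steps contains an imitation with exponentially small error. Lemma 4 deduces that, on most triples of indices, the set of positions where the element can be hidden behaves as if interchanges were allowed. Lemma 5 shows that the exceptions do not accumulate.

### 4.2. Notation

Fix a sequence of pairs of span $K$ and an angle $0<\theta\le\pi/4$. Put

$$\gamma=10^{-11},\qquad m=\lfloor\gamma n/K^3\rfloor,\qquad \kappa=\sin^2\theta,\qquad \lambda=(1-\kappa)^m,\qquad \varepsilon=4\sqrt\lambda .$$

In Lemmas 1–5 we assume that $m\ge10$ and $\varepsilon\le1/4$.

An *evasion* is a finite or infinite sequence $H_0,H_1,\dots$, starting with one of the matrices $F_{pq}$, that has the following properties.

(a) Each $H_k$ equals $xe_c^T+e_cx^T$ for some index $c$ and some vector $x$ with $x^Te_c=0$ and $\bigl|\|x\|-1\bigr|\le\varepsilon$.

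(b) The element of $H_k$ in position $\pi_k$ is zero.

(c) There is a rotation $U_k$ for the pair $\pi_k$, with angle $|\phi_k|\le\theta$, such that $\|H_{k+1}-U_kH_kU_k^T\|\le\varepsilon$.

Only (a) is required of the last term of a finite evasion.

A pair $(p,q)$ is *reachable at time $k$* if some evasion ends with $H_k=F_{pq}$. Let $\Gamma_k$ be the set of these pairs. All pairs belong to $\Gamma_0$. Taking $\phi_k=0$ shows that

$$\Gamma_k\setminus\{\pi_k\}\subseteq\Gamma_{k+1}. \tag{5}$$

The angles of an evasion are chosen freely. The first lemma shows that small perturbations make the rule (1) select them.

**Lemma 1.** *If there is an infinite evasion, then there is a $4\varepsilon$-perturbed run from $A_0=2I+H_0$ with the same angles. For every $k$ it satisfies $\sigma(A_k)\ge1-\varepsilon$, the diagonal elements of $A_k$ are within $\varepsilon$ of 2, and the eigenvalues of $A_k$ are within $2\varepsilon$ of $1,2,\dots,2,3$.*

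**Proof.** Let $W_k$ be zero except for the principal submatrix

$$\begin{pmatrix}\cos2\phi_k&\sin2\phi_k\\ \sin2\phi_k&-\cos2\phi_k\end{pmatrix}$$

on the pair $\pi_k$. Define $E_k$ by $A_k+E_k=2I+H_k+\varepsilon W_k$. By (a) and (b), the corresponding submatrix of $H_k$ vanishes. Hence (1) gives the angle $\phi_k$, and

$$A_{k+1}=2I+U_kH_kU_k^T+\varepsilon D_k,$$

where $D_k$ is diagonal with two non-zero elements, $1$ and $-1$. Therefore $\|E_0\|=\sqrt2\,\varepsilon$ and $\|E_{k+1}\|\le\varepsilon+2\sqrt2\,\varepsilon\le4\varepsilon$.

With $x$ as in (a), the matrix $U_kH_kU_k^T$ has zero diagonal, its value of $\sigma$ is $\|x\|$, and its non-zero eigenvalues are $\pm\|x\|$. The assertions follow. $\square$

The next two lemmas concern bipartite graphs, with *left* and *right* nodes, whose edges are totally ordered. Later the edges will be steps of the method, and the load of a node will be the square of a component of $x$.

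A *bridge* consists of a left node $p$, a right node $q$, and a non-empty subgraph $M$ that contains neither of them and has minimum degree at least $2m$. For every edge $rl$ of $M$, with $r$ on the right and $l$ on the left, the graph must contain edges $pr$ and $lq$ with

$$pr<rl<lq. \tag{6}$$

A count of paths, of a kind standard in extremal graph theory, shows that bridges cannot be avoided in a dense graph.

**Lemma 2.** *A simple bipartite graph with ordered edges, $\nu$ nodes and no bridge has at most $5m^{1/2}\nu^{3/2}$ edges.*

**Proof.** Let there be $h>0$ edges, and put $d=\lfloor h/(2\nu)\rfloor$. At most $\nu d\le h/2$ edges are among the first $d$ at their right end or among the last $d$ at their left end. Each other edge is the middle edge of at least $d^2$ paths of the form (6). So there are at least $hd^2/2$ such paths.

For fixed $p$ and $q$, the middle edges of these paths form a graph on at most $\deg p+\deg q$ nodes, which contains neither $p$ nor $q$. It has no non-empty subgraph of minimum degree at least $2m$. Removing nodes of least degree one at a time shows that it has at most $2m(\deg p+\deg q)$ edges. Summing over left nodes $p$ and right nodes $q$ gives

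$$hd^2/2\le2mh\nu .$$

Thus $d\le2\sqrt{m\nu}$, and $h<2\nu(d+1)\le5m^{1/2}\nu^{3/2}$. $\square$

We now use a bridge to move a load from $p$ to $q$. Give each node a non-negative load. A *transfer* moves a positive amount along an edge, in either direction. It is *gentle* if the amount is at most $\kappa$ times the sender's load before the transfer, or at most $\kappa$ times the receiver's load after it.

A gentle transfer acts on the square roots of the two loads as a rotation through an angle of modulus at most $\theta$. To see this, let the loads change from $(s,t)$ to $(s-w,t+w)$. If $w\le\kappa s$, then

$$\sqrt{s(s-w)}+\sqrt{t(t+w)}\ \ge\ s\cos\theta+t\ \ge\ (s+t)\cos\theta .$$

The other case is the same with time reversed.

**Lemma 3.** *Given a bridge, there is a sequence of gentle transfers along distinct edges, taken in increasing order, with the following properties.*

*(i) The first transfer leaves $p$ and the last enters $q$.*

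*(ii) Initially $p$ has load 1, and the other loads (the seeds) total at most $2\lambda$.*

*(iii) Finally $q$ has load 1, and the other loads (the remainders) total at most $2\lambda$.*

**Proof.** Let $R$ and $L$ be the sets of right and left nodes of $M$. Let $R^*$ consist of the $m$ nodes of $R$ joined last to $p$, and $L^*$ of the $m$ nodes of $L$ joined first to $q$. For each $r\in R^*$ choose $m$ edges of $M$ from $r$ to $L\setminus L^*$. For each $l\in L^*$ choose $m$ edges of $M$ from $l$ to $R\setminus R^*$. The bound on the degrees makes this possible.

By the *portions* of a number $w$ we mean

$$\kappa w,\quad \kappa(1-\kappa)w,\quad\dots,\quad \kappa(1-\kappa)^{m-1}w .$$

Their sum is $(1-\lambda)w$. Put $\beta=(1-\lambda)^2$ and $\alpha=1/(1+\beta)$. We use two streams, which have no node in common except $p$ and $q$.

1. Node $p$ sends the portions of $\alpha$ to the nodes of $R^*$, in decreasing order. A node of $R^*$ that receives $w$ sends the portions of $w$ along its chosen edges, in decreasing order. Each node of $L\setminus L^*$ passes on to $q$ whatever it has received.

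2. Node $q$ has seed $\lambda\alpha$ and receives the portions of $\alpha$ from the nodes of $L^*$, in increasing order. A node of $L^*$ that must deliver $w$ has seed $\lambda w$ and receives the portions of $w$ along its chosen edges, in increasing order. Each node of $R\setminus R^*$ obtains from $p$ exactly what it must send.

There are no other seeds, and zero amounts are omitted. By (6), every intermediate node does all its receiving before it sends. This gives (i) and keeps the intermediate loads non-negative.

Node $p$ first sends a total of $\alpha\beta$ to $R\setminus R^*$, which leaves it $1-\alpha\beta=\alpha$. It then sends the portions of $\alpha$ and keeps $\lambda\alpha$. Node $q$ first reaches the load $\alpha$ through $L^*$. It then receives a total of $\alpha\beta$ from $L\setminus L^*$ and ends with load 1. The seeds and the remainders each total $\lambda\alpha+\lambda(1-\lambda)\alpha\le2\lambda$. This proves (ii) and (iii).

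Each portion in the first stream is $\kappa$ times the sender's load before the transfer. Each portion in the second is $\kappa$ times the receiver's load after it. A node of $L\setminus L^*$ receives at most one portion from each node of $R^*$, hence at most $\kappa\alpha$ in all, and it delivers this when $q$ has load at least $\alpha$. Likewise a node of $R\setminus R^*$ takes at most $\kappa\alpha$ from $p$, when $p$ has load at least $\alpha$. So all the transfers are gentle. $\square$

We return to the sets $\Gamma_k$. Say that step $k$ *blocks* a triple of indices if the triple can be written $\{a,b,c\}$ with

$$\pi_k=(a,b),\qquad (a,c)\in\Gamma_k,\qquad (b,c)\notin\Gamma_{k+1}. \tag{7}$$

If interchanges were allowed, this could not happen. The next lemma says that it seldom happens. The reason is that a large set of blocking steps would itself contain a bridge to one of the unreachable pairs.

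**Lemma 4.** *At most $\frac1{40}\binom n3$ triples are blocked during two consecutive rounds of at most $KN$ steps each.*

**Proof.** 1. Fix an index $c$. For each $v\ne c$, delete from the two rounds the steps whose pair is $(v,c)$. The remaining steps fall into maximal intervals. By (5), each interval consists of an initial part on which $(v,c)\notin\Gamma_k$ and a final part on which $(v,c)\in\Gamma_k$. Call the non-empty final parts *left nodes* of $v$, and the non-empty initial parts *right nodes* of $v$. Thus the nodes of one index are disjoint intervals of steps.

For each pair $(a,b)$ that occurs in (7) with this $c$, select one such step $k$. By (5), $(b,c)\notin\Gamma_k$. Join the left node of $a$ containing $k$ to the right node of $b$ containing $k$, and order the edges by their steps. This gives a simple bipartite graph $G_c$.

2. Suppose $G_c$ has a bridge. Take the transfers of Lemma 3, and let $k_0$ and $k_1$ be the first and last steps used. Let $p$ be a node of the index $a$, and $q$ a node of the index $b$. By (i) and (7),

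$$(a,c)\in\Gamma_{k_0},\qquad (b,c)\notin\Gamma_{k_1+1}. \tag{8}$$

For $k_0\le k\le k_1+1$, call a node *open at time $k$* if both of the following hold:

- it is $p$, or it takes part in a transfer before step $k$;
- it is $q$, or it takes part in a transfer at step $k$ or later.

A node open at a time $k\le k_1$ contains the step $k$, because it is an interval. Only $p$ is open at time $k_0$, and only $q$ at time $k_1+1$. So each index has at most one open node at any time.

Let component $v$ of $x_k$ be the square root of the load of the open node of $v$, or zero if there is none. Put $H_k=x_ke_c^T+e_cx_k^T$. Then $H_{k_0}=F_{ac}$ and $H_{k_1+1}=F_{bc}$. We check the properties of an evasion.

(a) The number $\|x_k\|^2$ equals 1, plus some of the seeds, minus some of the remainders. Hence $\bigl|\|x_k\|-1\bigr|\le2\lambda\le\varepsilon$.

(b) This is clear if $c\notin\pi_k$. If $\pi_k=(v,c)$, then no node of $v$ contains $k$, so component $v$ of $x_k$ is zero.

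(c) At a step without a transfer, $x_{k+1}=x_k$ and we take $\phi_k=0$. At a step with a transfer, $c\notin\pi_k$, and we take the rotation that carries the square roots of the two old loads to those of the new ones. Its angle has modulus at most $\theta$. On $\pi_k$, the vector $x_k$ differs from the square roots of the old loads only by the omission of seeds. Similarly $x_{k+1}$ differs from those of the new loads only by the omission of remainders. The other components do not change. Hence

$$\|H_{k+1}-U_kH_kU_k^T\|=\sqrt2\,\|x_{k+1}-U_kx_k\|\le\sqrt2\cdot2\sqrt{2\lambda}=\varepsilon .$$

We may therefore append these matrices to an evasion that ends with $F_{ac}$ at time $k_0$. This contradicts (8). So $G_c$ has no bridge.

3. Let $G_c$ have $h_c$ edges and $\nu_c$ nodes. We have $h_c\le n^2/2$ by construction, and $h_c^2\le25m\nu_c^3$ by Lemma 2. Multiplying these and using $m\le10^{-11}n/K^3$, we get

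$$h_c\le\Bigl(\frac{25mn^2}{2}\Bigr)^{1/3}\nu_c\le\frac{n\,\nu_c}{2000K}.$$

If $t_c$ steps of the two rounds involve $c$, then $\nu_c\le2(n-1+t_c)$. Since $\sum_ct_c\le4KN$, it follows that $\sum_c\nu_c\le6Kn(n-1)$. The number of blocked triples is therefore at most

$$\sum_ch_c\le\frac{3n^2(n-1)}{1000}\le\frac1{40}\binom n3 ,$$

where the last inequality holds because $n\ge8$. $\square$

A small loss in every round could still empty $\Gamma_k$ eventually. We show that the losses are made good. Call a triple *live at time $k$* if at least two of its three pairs lie in $\Gamma_k$.

**Lemma 5.** *There is an infinite evasion.*

**Proof.** Cut the sequence into rounds of at most $KN$ steps, and consider two consecutive ones.

1. Let $\{a,b,c\}$ be a triple that is not blocked during these rounds. By (5) and (7):

$(*)$ If $\pi_k=(a,b)$ and at least one of $(a,c),(b,c)$ lies in $\Gamma_k$, then both lie in $\Gamma_{k+1}$.

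Together with (5), this shows that such a triple, once live, stays live to the end of the two rounds.

2. Suppose that no triple of $\{a,b,c,d\}$ is blocked and that $\{a,b,c\}$ is live at the start. We claim that all four triples are live at the end.

When $(a,d)$ occurs in the first round, one of $(a,b),(a,c)$ is reachable, say $(a,b)$. By $(*)$, the triple $\{a,b,d\}$ is live after this step. When $(a,b)$ occurs in the second round, both $\{a,b,c\}$ and $\{a,b,d\}$ are live. By $(*)$, all of $(a,c),(b,c),(a,d),(b,d)$ are reachable after that step. So all four triples are then live, and they remain so.

3. Let $g$ and $g'$ be the fractions of triples that are not live at the start and at the end. The fraction of quadruples with no live triple at the start is at most $g^{4/3}$. Indeed, if there are $\binom y4$ of them, with $4\le y\le n$, then Fact 2 gives

$$g\ge\frac{\binom y3}{\binom n3}\ge\Bigl(\frac{y-3}{n-3}\Bigr)^3,\qquad\text{so}\qquad\frac{\binom y4}{\binom n4}=\frac{\binom y3}{\binom n3}\cdot\frac{y-3}{n-3}\le g^{4/3}.$$

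By Lemma 4, the fraction of quadruples containing a blocked triple is at most $1/10$. A uniformly random triple of a uniformly random quadruple is uniformly distributed. Hence part 2 gives

$$g'\le g^{4/3}+\tfrac1{10}.$$

Since $2^{-4/3}<0.4$, the inequality $g\le1/2$ implies $g'\le1/2$.

4. At time zero $g=0$. So at least half the triples are live after every even number of rounds, and there are arbitrarily long finite evasions. Their terms and angles lie in compact sets, and conditions (a)–(c) are closed. A diagonal subsequence gives an infinite evasion. $\square$

The main theorem now follows.

**Theorem 2.** *Let $\gamma=10^{-11}$. Take any sequence of pairs of span $K$, in particular any cyclic ordering with $K=1$. Let $0<\theta\le\pi/4$, and suppose that*

$$32\,(\cos\theta)^{\gamma n/K^3}\le\delta\le1 .$$

*Then there are a pair $(p,q)$ and an infinite $\delta$-perturbed run from $A_0=2I+F_{pq}$ such that, for every $k$,*

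$$|\phi_k|\le\theta\qquad\text{and}\qquad\sigma(A_k)\ge(1-\delta/4)\,\sigma(A_0).$$

*The diagonal elements of $A_k$ stay within $\delta/4$ of 2, while its eigenvalues stay within $\delta/2$ of $1,2,\dots,2,3$.*

**Proof.** Since $\cos\theta\ge2^{-1/2}$, the hypothesis forces $\gamma n/K^3\ge10$, so $m\ge10$. Also

$$4\varepsilon=16\cos^m\theta\le16\sqrt2\,(\cos\theta)^{\gamma n/K^3}\le\delta\le1 .$$

Apply Lemmas 5 and 1, noting that $\sigma(A_0)=1$. $\square$

For a cyclic ordering, $\theta=\pi/4$ and large $n$, we may take $\delta=2^{5-\gamma n/2}$. The dependence on $K$ also gives a lower bound for arbitrary lists of pairs fixed in advance.

**Corollary 1.** *Let $0<\delta\le1$. Suppose a list of $T$ pairs is such that every $\delta$-perturbed run along it, from any of the matrices $2I+F_{pq}$, ends with $S(A_T)\le\frac12S(A_0)$. Then*

$$T>N\left(\frac{\gamma n}{2\log_2(1/\delta)+10}\right)^{1/3}.$$

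**Proof.** Every pair $(p,q)$ occurs in the list, since otherwise the exact run from $2I+F_{pq}$ is constant. Repeating the list gives a sequence of span $K=T/N$. The conclusion of Theorem 2 would give $S(A_T)\ge9/16$, so its hypothesis fails for $\theta=\pi/4$. That is, $\delta<2^{5-\gamma n/(2K^3)}$, which is the stated bound. $\square$

For $\delta=n^{-3}$, a fixed list thus needs $\Omega\bigl(n^{7/3}/(\log n)^{1/3}\bigr)$ rotations. If instead $\pi_k$ is the position of the largest off-diagonal element of $A_k$, then $\sigma(A_{k+1})\le(1-1/N)^{1/2}\sigma(A_k)+\delta$, and $2N$ rotations suffice for $n\ge4$.

There is also a consequence for convergence proofs in exact arithmetic. On symmetric matrices with zero diagonal, let $J_k(\phi)$ be the linear map that sets the element $\pi_k$ to zero and then applies the rotation through $\phi$. Products of these maps over a cycle are the Jacobi operators of [9]. A proof that uses only the bound on the angles amounts to an estimate of their norms. Such an estimate cannot be made polynomial by grouping cycles together.

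**Corollary 2.** *For any cyclic ordering and $n\ge10/\gamma$ there are angles $|\phi_k|\le\pi/4$ such that, for every $k\ge1$, the operator norm of $J_{k-1}(\phi_{k-1})\cdots J_0(\phi_0)$ is at least $1-(k+1)2^{3-\gamma n/2}$.*

**Proof.** Take the evasion of Lemma 5 with $K=1$ and $\theta=\pi/4$, so that $\varepsilon\le2^{3-\gamma n/2}$. Each $J_k$ has norm at most 1, and $\|H_{k+1}-J_k(\phi_k)H_k\|\le\varepsilon$ by (b) and (c). The product therefore maps $H_0$, of norm $\sqrt2$, to a matrix of norm at least $\sqrt2(1-\varepsilon)-k\varepsilon$. $\square$

## 5. THE ORDERING BY ROWS

It remains to show that an exponent linear in $n$ cannot be improved in Theorems 1 and 2. As in [5] and [11], we bound all the elements in terms of the rotated ones. We arrange the estimates so that there are fewer than $2n$ successive stages, each of which loses a factor of at most 3.

**Lemma 6.** *Apply one cycle of rotations, in the ordering by rows and with any angles of modulus at most $\pi/4$, to a symmetric matrix $B$. Suppose that each rotated element has modulus at most $P$, both just before and just after its own rotation. Then every off-diagonal element of $B$ has modulus at most $9^nP$.*

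**Proof.** For $i<j<k$, let $X(i,j,k)$ be the largest modulus of the elements $(i,j)$ and $(j,k)$ just before or just after step $(i,k)$. Let $Y(i,j,k)$ be the larger modulus of the elements $(i,k)$ and $(j,k)$ just before step $(i,j)$. Call $k-i-j$ the *level* of the triple.

Suppose $w\ge P$ bounds $X$ and $Y$ at all levels below that of $(i,j,k)$. We show that $3w$ bounds them at $(i,j,k)$.

1. Step $(i,k)$ changes the elements $(i,j),(j,k)$ from $x,y$ to $x',y'$, where

$$y=\frac{y'+x\sin\phi}{\cos\phi},\qquad x'=\frac{x+y'\sin\phi}{\cos\phi}.$$

We have $|x|\le P$ if $k=j+1$, and $|x|\le X(i,j,k-1)$ otherwise. For $y'$, consider the next step that involves $j$ or $k$:

- if $i+1<j$, then $|y'|\le Y(i+1,j,k)$;
- if $i+1=j$ and $k>j+1$, then $|y'|\le Y(j,j+1,k)$;
- if $i+1=j$ and $k=j+1$, then $|y'|\le P$.

All these triples have lower level. So $|x|,|y'|\le w$, and $X(i,j,k)\le(1+\sqrt2)w$.

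2. After step $(i,j)$, the element $(j,k)$ is unchanged until step $(i,k)$, so its modulus is at most $X(i,j,k)$. Just after step $(i,j)$, the element $(i,k)$ has modulus at most $P$ if $k=j+1$, and at most $Y(i,j+1,k)\le w$ otherwise. Step $(i,j)$ preserves the sum of the squares of these two elements. Hence

$$Y(i,j,k)\le\bigl((1+\sqrt2)^2+1\bigr)^{1/2}w\le3w .$$

The levels lie between $3-n$ and $n-3$, so $X$ and $Y$ never exceed $9^nP$. Finally $|b_{12}|\le P$, $|b_{1k}|\le Y(1,2,k)$ for $k>2$, and $|b_{jk}|\le Y(1,j,k)$ for $1<j<k$. $\square$

**Theorem 3.** *Let $\rho=9^{-n}/n$ and $\delta\ge0$. Under the ordering by rows, every $\delta$-perturbed run satisfies*

$$\sigma(A_N)\le(1-\rho^2/4)\,\sigma(A_0)+5N\delta,\qquad \limsup_{k\to\infty}\sigma(A_k)\le11\,n^4\,81^n\,\delta .$$

**Proof.** Write $\sigma_0=\sigma(A_0)$. A perturbation increases $\sigma$ by at most $\delta$, and a Jacobi rotation does not increase it. So $\sigma(A_N)\le\sigma_0+N\delta$, which gives the first inequality when $N\delta\ge\rho^2\sigma_0/16$.

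Suppose then that $N\delta<\rho^2\sigma_0/16$, and let $P_0$ be the largest modulus of a rotated element in the first cycle of (2). Applying the same rotations to $A_0$ without perturbations changes every element by at most $N\delta$. Lemma 6, with $P=P_0+N\delta$, gives $\sigma_0\le n9^n(P_0+N\delta)$. Hence $P_0\ge\frac{15}{16}\rho\sigma_0$.

Throughout the cycle $\sigma\le\frac{17}{16}\sigma_0$. By Fact 1, the rotation that annihilates the element of modulus $P_0$ decreases $\sigma$ by at least $8P_0^2/(17\sigma_0)\ge0.4\rho^2\sigma_0$. The perturbations add less than $\rho^2\sigma_0/16$, so the first inequality holds in this case too.

Iterating it, and allowing a further $N\delta$ within a cycle, bounds the upper limit by $20N\delta/\rho^2+N\delta\le11n^481^n\delta$. $\square$

We close with the limits of these results. Theorem 2 needs its perturbations: we have not proved that every cyclic ordering requires exponentially many cycles in exact arithmetic. Its hypothesis restricts the span to $O(n^{1/3})$, and we do not know whether that restriction is necessary. Because the perturbations depend on future pairs, the theorem does not apply to pairs drawn at random independently of the errors already made; random pivoting is studied in [4]. Nor does it apply to the threshold method, which would skip the rotations of Lemma 1 whenever the threshold exceeds $\varepsilon$.
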